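# LEGENDRE DUALITY AND GLOBAL DYNAMICS OF STABILIZED BLIND SOURCE SEPARATION

Claude

*Autonomous unpublished manuscript*

## Abstract

The natural gradient rule for blind source separation can be made locally stable by interchanging $\varphi(y_i)y_j$ and $\varphi(y_j)y_i$ for the pairs of outputs that violate the stability condition. The modified rule need not decrease the original loss. This paper asks whether it decreases any function, and answers the question for the averaged learning equation with increasing odd activation functions, under mild regularity conditions.

When all pairs are interchanged, the rule is a gradient flow of a dual loss, obtained by evaluating Legendre transforms at the columns of the estimated mixing matrix. At each nondegenerate equilibrium of an $m$-channel network, the numbers of unstable directions of the two rules add up to $m(m-1)/2$. With the cubic function, the fully interchanged rule separates any number of sources from almost every initial matrix, provided that their kurtoses lie in $[3,14]$ and at most one equals 3. An example with 2048 sources shows that some upper bound is necessary.

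When only some pairs are interchanged and the common activation function is not a polynomial, there are sources for which the rule has a periodic orbit. For three sources this orbit can be attracting even though the pairs are chosen correctly.

**Key words:** Blind source separation, Natural gradient, Legendre duality, Global convergence, Spurious equilibria, Limit cycles.

# 1 Introduction

In blind source separation, a linear network learns to undo an unknown mixing of independent signals by observing its own outputs. A standard method is the equivariant, or natural gradient, rule (Amari, Cichocki and Yang, 1996; Cardoso and Laheld, 1996). Amari, Chen and Cichocki (1997) found the exact conditions for its local stability; Forré (2026) gives a recent account. They also proposed a repair for unstable cases: whenever a pair of outputs violates the condition, exchange the two corresponding entries of the update matrix. Exchanging all pairs transposes that matrix. The transposed rule is also discussed by Cichocki and Amari (2002), in connection with a formula of Atick and Redlich (1993).

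The repair leaves two questions open. What, if anything, does the modified rule optimize? And where does it go when it starts far from a separating solution? Global results are known for gradient methods, for example for two channels with the cubic function (Cheung and Xu, 2000) and for kurtosis deflation after whitening (Delfosse and Loubaton, 1995). They do not apply here, because the modified rule is meant to converge to a *saddle point* of the original loss. We know of no earlier loss function or global separation theorem for the nonlinear interchanged rules.

The present paper shows that transposing the update amounts to a Legendre transformation (Theorem 1), and that this reverses the stability index of every equilibrium (Theorem 2). We use the dual loss to prove global separation, without prewhitening, for the cubic function and moderately super-Gaussian sources (Theorem 3). For very large kurtosis we construct a spurious attractor (Theorem 4). Finally, for a common non-polynomial activation function, we show that the only ways to exclude periodic orbits for all sources are to interchange no pair or every pair (Theorem 5). All results concern the averaged continuous-time equation.

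Two ingredients have precedents in other fields. Legendre transforms occur in the Lyapunov functions of Hopfield (1984) and of Hofbauer and Sandholm (2002), and the monotonicity argument in Theorem 1 is of the same kind. For power nonlinearities, the equilibria are the Auerbach bases of a normed space, whose invariance under duality is classical (see Ostrovskii, 2011).

Throughout, $|\cdot|$ is the Euclidean norm of a vector or the Frobenius norm of a matrix, $e_j$ is the $j$th coordinate vector, and $E$ is expectation. An equilibrium is called *stable* when all eigenvalues of its linearization have negative real parts.

# 2 Problem Formulation

Let $x=As$, where $A$ is a nonsingular $m\times m$ matrix, $m\ge2$, and the sources $s_j$ are independent with zero mean and positive variance. The output is $y=Wx$, with $W$ nonsingular. We call $W$ *separating* if $WA$ has exactly one nonzero entry in each row and column. Put

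$$R(W)=E[\varphi(y)y^T],\qquad \varphi(y)=[\varphi_1(y_1),\dots,\varphi_m(y_m)]^T .$$

For a set $\mathcal I$ of unordered pairs of indices, let $\mathcal C_{\mathcal I}$ exchange the entries $(i,j)$ and $(j,i)$ of a matrix for each $\{i,j\}\in\mathcal I$. We study

$$\dot W=\mathcal C_{\mathcal I}\big(I-R(W)\big)\,W. \tag{2.1}$$

For every $\mathcal I$, the equilibria are the solutions of $R(W)=I$. The empty set gives the *natural gradient rule* and the set of all pairs gives the *transposed rule*:

$$\dot W=(I-E[\varphi(y)y^T])\,W, \tag{2.2}$$

$$\dot W=(I-E[y\,\varphi(y)^T])\,W. \tag{2.3}$$

We use the following regularity assumption.

**(A)** Each $\varphi_i$ is odd and continuously differentiable. For some $p\ge1$ we have $0\le\varphi_i'(y)\le \mathrm{const}\,(1+|y|^{p-1})$ and $E|x|^{p+1}<\infty$. The matrix $H_i(w)=E[\varphi_i'(w^Tx)\,xx^T]$ is positive definite for all $w\ne0$.

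The last condition holds, for instance, if $x$ has a density and $\varphi_i'>0$ away from zero.

At a separating equilibrium, put $\zeta_i=E[y_i^2]\,E[\varphi_i'(y_i)]$. The local analysis of Amari, Chen and Cichocki (1997) shows that, under (A), this equilibrium is stable for (2.1) if

$$\zeta_i\zeta_j<1\ \text{ for }\{i,j\}\in\mathcal I,\qquad \zeta_i\zeta_j>1\ \text{ for all other pairs}. \tag{2.4}$$

Let $w_i^T$ be the $i$th row of $W$, and define

$$G_i(y)=\int_0^y\varphi_i(v)\,dv,\qquad f_i(w)=E[G_i(w^Tx)].$$

Then $\nabla f_i(w)=E[x\,\varphi_i(w^Tx)]$ and $\nabla^2f_i=H_i$. The usual loss is

$$L=\sum_i f_i(w_i)-\log|\det W|,$$

and $\dot L=-|I-R|^2$ along (2.2). Along (2.3) we have instead $\dot L=-\operatorname{tr}[(I-R)^2]$, which is an indefinite form in $I-R$.

# 3 Dual loss function and the transposed algorithm

This section and the next use only (A). The vector $x$ need not be a mixture of independent sources.

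Let $b_i$ be the $i$th column of the estimated mixing matrix $W^{-1}$, and let $B=(W^{-1})^T$ be the matrix with rows $b_i^T$. Thus $w_i^Tb_k=\delta_{ik}$. Under (2.3),

$$\frac{d}{dt}W^{-1}=-W^{-1}\big(I-E[y\varphi(y)^T]\big)=E[x\varphi(y)^T]-W^{-1},$$

that is,

$$\dot b_i=\nabla f_i(w_i)-b_i. \tag{3.1}$$

The function $f_i$ is even and strictly convex, with $f_i(0)=0$. Its Legendre transform is

$$f_i^*(b)=\sup_w\{w^Tb-f_i(w)\}.$$

Let $\Omega_i$ be the interior of the convex set on which $f_i^*$ is finite. Then $\nabla f_i$ is a homeomorphism of $\mathbb R^m$ onto $\Omega_i$, with inverse $\nabla f_i^*$. Moreover, $\Omega_i=\mathbb R^m$ if $f_i(tw)/t\to\infty$ for every $w\neq0$ (Rockafellar, 1970, Theorems 26.5 and 26.6). This is the case when $\varphi_i$ is unbounded. By the inverse function theorem, $f_i^*$ is $C^2$ on $\Omega_i\setminus\{0\}$.

We define the *dual loss*

$$L^*=\sum_i f_i^*(b_i)-\log|\det B|. \tag{3.2}$$

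Let $\Omega$ be the set of nonsingular matrices with $b_i\in\Omega_i$ for all $i$. By (3.1), it contains every equilibrium.

**Theorem 1.** Assume (A).

(a) $L+L^*\ge m$, with equality exactly at the equilibria.

(b) On $\Omega$, the transposed rule is a gradient flow of $L^*$:

$$\dot b_i=-M_i\,\nabla_{b_i}L^*, \tag{3.3}$$

where each $M_i$ is symmetric, positive definite and continuous in $B$.

(c) Every solution of (2.3) starting in $\Omega$ exists for all $t\ge0$, stays in a compact subset of $\Omega$, and approaches the set of equilibria. If the $f_i$ are real analytic away from the origin, it converges to a single equilibrium.

(d) If all $\varphi_i$ are unbounded, $\Omega$ contains every nonsingular matrix. If all $\varphi_i$ are bounded, every solution enters $\Omega$ in finite time.

**Proof.** (a) The determinants cancel in $L+L^*$. The Fenchel–Young inequality gives $f_i(w_i)+f_i^*(b_i)\ge w_i^Tb_i=1$, with equality if and only if $b_i=\nabla f_i(w_i)$.

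(b) Put $v_i=\nabla f_i^*(b_i)$. Since $\nabla_{b_i}\log|\det B|=w_i$, we have $\nabla_{b_i}L^*=v_i-w_i$. By (3.1),

$$\dot b_i=\nabla f_i(w_i)-\nabla f_i(v_i)=-M_i(v_i-w_i),\qquad M_i=\int_0^1H_i\big(w_i+r(v_i-w_i)\big)\,dr .$$

As $w_i\ne0$, the argument of $H_i$ vanishes for at most one $r$. Hence $M_i$ is positive definite.

(c) Integration of (3.1) gives

$$b_i(t)=e^{-t}b_i(0)+(1-e^{-t})\,\bar b_i(t), \tag{3.4}$$

where $\bar b_i(t)$ is a weighted average of the vectors $\nabla f_i(w_i(r))$, $0\le r\le t$. Since $\Omega_i$ is convex, the solution remains in $\Omega$ as long as it exists. So $L^*$ does not increase.

We have $f_i^*(b)\ge|b|-\max_{|w|=1}f_i(w)$, and Hadamard's inequality gives

$$L^*\ge\sum_i\big(|b_i|-\log|b_i|\big)-\mathrm{const}.$$

Thus $B$ is bounded. Since $f_i^*\ge0$, we also have $-\log|\det B|\le L^*$, so $W$ is bounded too. The solution therefore exists for all $t\geq 0$. By (3.4), each $b_i$ stays in a compact subset of $\Omega_i$.

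LaSalle's invariance principle now shows that the solution approaches the equilibria. On the compact set just obtained, (3.3) gives

$$-\dot L^*\ge\delta\,|\nabla L^*|\,|\dot B|$$

for some $\delta>0$, and $\dot L^*=0$ implies $\dot B=0$. A precompact curve satisfying these two conditions for an analytic function converges to a point, by the Łojasiewicz theorem (Absil, Mahony and Andrews, 2005, Theorem 2.2). If the $f_i$ are analytic away from the origin, then $L^*$ is analytic on $\Omega$ by the inverse function theorem.

(d) The unbounded case was noted above. If all $\varphi_i$ are bounded, then so are the $\nabla f_i$, and $B$ is bounded by (3.4). By convexity,

$$\frac d{dt}\log|\det B|=\sum_iw_i^T\nabla f_i(w_i)-m\ge\sum_if_i(w_i)-m .$$

When $|\det B|$ is sufficiently small, some $|w_i|$ is large and the right side is positive. Hence $|\det B|$ is bounded below, $W$ is bounded, and the solution exists for all $t\ge0$. It follows that $\bar b_i(t)$ stays in a compact subset of $\Omega_i$. Since $b_i(t)-\bar b_i(t)\to0$, the solution enters $\Omega$. ∎

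By (a), the function $m-L^*$ lies below $L$ and touches it at every critical point. The natural gradient rule descends the upper function, while the transposed rule climbs the lower one.

# 4 Stability of all equilibria

At an equilibrium, write $H_i=H_i(w_i)$. Then $M_i=H_i$ and $\nabla^2f_i^*(b_i)=H_i^{-1}$, so that

$$d^2L^*=\sum_i db_i^T H_i^{-1}db_i+\operatorname{tr}\big[(dB\,W^T)^2\big]. \tag{4.1}$$

By (3.3), the equilibrium is stable for the transposed rule if and only if (4.1) is positive definite. If (4.1) takes a negative value, the linearization has a positive eigenvalue.

The next theorem compares the two rules at an arbitrary equilibrium, separating or not.

**Theorem 2.** Assume (A). At any equilibrium, the linearizations of (2.2) and (2.3) have real eigenvalues and the same nullity $n_0$. Their numbers $n$ and $n^*$ of positive eigenvalues satisfy

$$n+n^*+n_0=\frac{m(m-1)}2 .$$

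In particular, an equilibrium is stable for one rule if and only if it has the largest possible number, $m(m-1)/2$, of unstable directions for the other.

**Proof.** Replace $W$ by $(I+X)W$. To first order, $R$ changes by $\mathcal HX+\mathcal TX$, where

$$(\mathcal HX)_{ik}=\sum_lX_{il}\,E[\varphi_i'(y_i)y_ly_k],\qquad \mathcal TX=X^T. \tag{4.2}$$

The operator $\mathcal H$ is symmetric and positive definite by (A). The operator $\mathcal T$ is a symmetric involution with $m(m-1)/2$ negative eigenvalues. By Sylvester's law of inertia, the invertible symmetric operator $\mathcal S=\mathcal H^{1/2}\mathcal T\mathcal H^{1/2}$ also has $m(m-1)/2$ negative eigenvalues.

The two linearizations are

$$-(\mathcal H+\mathcal T)=-\mathcal H^{1/2}(I+\mathcal S^{-1})\mathcal H^{1/2},$$

$$-\mathcal T(\mathcal H+\mathcal T)=-\mathcal H^{-1/2}(I+\mathcal S)\mathcal H^{1/2}.$$

The first is symmetric and congruent to $-(I+\mathcal S^{-1})$. The second is similar to $-(I+\mathcal S)$. Hence $n$, $n_0$ and $n^*$ count the eigenvalues of $\mathcal S$ in $(-1,0)$, at $-1$, and in $(-\infty,-1)$, respectively. ∎

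# 5 Global separation with the cubic function

By Theorem 2, transposition stabilizes every saddle of maximal index, including any that mix the sources. We now give conditions under which no such mixing saddle exists.

Let $\varphi_i(y)=y^3$, and let the sources have finite kurtoses $\kappa_j=E[s_j^4]/E[s_j^2]^2$. At a separating equilibrium, the output carrying $s_j$ has $\zeta=3/\kappa_j$. Thus (2.4) calls for the transposed rule when

$$\kappa_i\kappa_j>9\qquad\text{for all }i\ne j. \tag{5.1}$$

**Theorem 3.** Let $\varphi_i(y)=y^3$ and $m\ge2$.

(a) Under (5.1), the global minimizers of $L^*$ are exactly the separating equilibria.

(b) Suppose that $3\le\kappa_j\le14$ for all $j$, with at most one $\kappa_j$ equal to 3. Then the linearization of the transposed rule has a positive eigenvalue at every non-separating equilibrium. From Lebesgue-almost every initial matrix, the solution converges to a stable separating equilibrium.

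Part (b) covers Laplace, logistic and exponential sources, for example. The sources need not be symmetric or identically distributed.

**Proof.** Passing from $W$ to $WA$ preserves the rule and changes $L^*$ by a constant. We may therefore take $A=I$ and scale the sources as we wish. All $f_i$ equal $f(w)=\frac14E[(w^Ts)^4]$.

(a) Normalize $E[s_j^4]=1$. Then

$$4f(w)=\sum_jw_j^4+\sum_{j\ne l}\frac{3}{\sqrt{\kappa_j\kappa_l}}\,w_j^2w_l^2\le|w|^4,$$

with equality only on the coordinate axes. Taking $w=b/|b|$ gives $f^*(b)\ge|b|-\frac14$, strictly unless $b$ lies on an axis. By Hadamard's inequality,

$$L^*\ge\sum_i\big(|b_i|-\tfrac14-\log|b_i|\big)\ge\tfrac34m .$$

Equality forces $B$ to be a signed permutation matrix. These matrices are the separating equilibria. At each of them $L=m/4$, so $L^*=3m/4$ by the equality case of the Fenchel–Young inequality.

(b) Now normalize $E[s_j^2]=1$ and put $c_j=\kappa_j-3\in[0,11]$. Then

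$$f(w)=\tfrac34|w|^4+\tfrac14\sum_jc_jw_j^4,\qquad H(w)=3|w|^2I+6ww^T+3\operatorname{diag}(c_jw_j^2), \tag{5.2}$$

so (A) holds. Fix a non-separating equilibrium. We construct a direction in which (4.1) is negative.

*Step 1: choice of an entry.* Put

$$a_i=3|w_i|^2,\qquad\theta_{ij}=c_jw_{ij}^2/a_i,\qquad P_{ij}=w_{ij}b_{ij}.$$

The equilibrium equation is $b_{ij}=a_i(1+\theta_{ij})w_{ij}$. Therefore

$$w_{ij}^2=\frac{P_{ij}}{a_i(1+\theta_{ij})},\qquad b_{ij}^2=a_i(1+\theta_{ij})P_{ij}. \tag{5.3}$$

From (5.2),

$$H_i\succeq a_i\operatorname{diag}_l(1+3\theta_{il}),\qquad H_iw_i=3b_i. \tag{5.4}$$

The $P_{ij}$ are nonnegative. Their row and column sums are 1, because $BW^T=W^TB=I$. Since $W$ is not separating, some entry satisfies $0<P_{ij}<1$. Among all such entries choose $(i,j)$ with the largest $\theta_{ij}$, and write $\theta=\theta_{ij}$ and $P=P_{ij}$.

Every nonzero $P_{il}$ or $P_{kj}$ in this row or column is also less than 1. Hence $\theta_{il}\le\theta$ and $\theta_{kj}\le\theta$ for all $l$ and $k$. Row $i$ has at least two nonzero entries and at most one $c_l$ vanishes, so $\theta>0$. Furthermore,

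$$P=\frac{(1+\theta)w_{ij}^2}{\sum_l(1+\theta_{il})w_{il}^2}\ge\frac{w_{ij}^2}{|w_i|^2}=\frac{3\theta}{c_j}\ge\frac{3\theta}{11}. \tag{5.5}$$

*Step 2: the direction.* Let $v=e_j-w_{ij}b_i$ and $\beta_k=b_i^TH_k^{-1}b_i$, and take

$$db_i=v,\qquad db_k=-\frac{w_{kj}}{\beta_k}\,b_i\quad(k\ne i).$$

For $k\ne i$, the matrix $dB\,W^T$ has the entry $w_{kj}$ at $(i,k)$ and $-w_{kj}/\beta_k$ at $(k,i)$. All its other entries vanish. Thus (4.1) becomes

$$d^2L^*=v^TH_i^{-1}v-\sum_{k\ne i}\frac{w_{kj}^2}{\beta_k}. \tag{5.6}$$

*Step 3: the first term.* By (5.4), $v^TH_i^{-1}b_i=v^Tw_i/3=0$. So $v$ has the smallest $H_i^{-1}$-norm among the vectors $e_j-(\rho/b_{ij})b_i$, $\rho\in\mathbb R$. By (5.3) and (5.4), for every $\rho$,

$$v^TH_i^{-1}v\le\frac{(1-\rho)^2}{a_i(1+3\theta)}+\frac{\rho^2(1-P)}{a_i(1+\theta)P}.$$

Minimizing over $\rho$ gives

$$v^TH_i^{-1}v\le\frac{1-P}{a_i\Lambda},\qquad\Lambda=1+\theta+2\theta(1-P). \tag{5.7}$$

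*Step 4: the second term.* Again by (5.3) and (5.4),

$$\beta_k\le\frac{a_i(1+\theta)}{a_k}\left[\frac P{1+3\theta_{kj}}+1-P\right].$$

Hence

$$\frac{w_{kj}^2}{\beta_k}\ge\frac{P_{kj}}{a_i(1+\theta)\,g(\theta_{kj})},\qquad g(\tau)=(1-P)(1+\tau)+P\,\frac{1+\tau}{1+3\tau}. \tag{5.8}$$

We claim that $(1+\theta)g(\tau)<\Lambda$ for $0\le\tau\le\theta$. Since $g$ is convex, it suffices to check the endpoints. At $\tau=0$ the claim follows from $g(0)=1$. At $\tau=\theta$ it is equivalent to

$$(\theta-1)(3\theta+1)<P\,(3\theta^2+1).$$

By (5.5), this holds if $9\theta^3-33\theta^2+25\theta+11>0$. With $\theta=2+r$ and $r>-2$, the polynomial equals

$$1+r+(21+9r)r^2\ge1+r+3r^2>0 .$$

This proves the claim. Since $\sum_{k\ne i}P_{kj}=1-P>0$, the sum in (5.6) is strictly larger than $(1-P)/(a_i\Lambda)$. Together with (5.7), this gives $d^2L^*<0$.

*Step 5: convergence.* By Theorem 1, every solution converges to an equilibrium. For a $C^1$ map with everywhere nonsingular derivative, the points whose iterates converge to fixed points having an eigenvalue of modulus greater than 1 form a null set (Lee et al., 2019, Theorem 2). Applying this to the time-one map shows that almost every solution has a separating limit. The hypotheses imply (5.1), so this limit is stable by (2.4). ∎

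# 6 An illustrative example: a spurious attractor

Larger kurtosis makes (5.1) easier to satisfy, so one might expect the upper bound in Theorem 3(b) to be unnecessary. The following example shows otherwise. Its pattern of nonzero entries is the known semibiplane obtained from a projective plane modulo an involution (see Hughes, 1978).

**Theorem 4.** Let $\varphi_i(y)=y^3$ and $m=2048$. Let the sources have unit variance and a common kurtosis $\kappa\ge2883$. Then the transposed rule has a stable equilibrium at which every output mixes 64 sources with weights of equal magnitude.

**Proof.** Take $A=I$.

*Step 1: construction.* Let $\mathbb F$ be the field with $q=64$ elements, and let $Y$ be a set of representatives of the additive quotient $\mathbb F/\{0,1\}$. Index rows by $(\alpha,\beta)\in\mathbb F\times Y$ and columns by $(\gamma,\delta)\in\mathbb F\times Y$. Let the corresponding entry of $U$ be $q^{-1/2}$ if $\beta+\delta+\alpha\gamma=0$, be $-q^{-1/2}$ if $\beta+\delta+\alpha\gamma=1$, and be zero otherwise.

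Each row and column has $q$ nonzero entries. Distinct rows with the same $\alpha$ have disjoint supports. Rows with $\alpha\ne\alpha'$ share exactly two columns, determined by

$$\beta+\beta'+(\alpha+\alpha')\gamma\in\{0,1\}.$$

Their signs agree in one of these columns and differ in the other. Hence $U$ is orthogonal.

Put $\theta=(\kappa-3)/(3q)\ge15$, and define $\lambda>0$ by $3\lambda^4(1+\theta)=1$. By (5.2), $W=\lambda U$ is an equilibrium.

*Step 2: reduction to the support.* Write $dB=\lambda^{-1}(D_1+D_0)$, where $D_1$ is supported on the nonzero positions of $U$ and $D_0$ on the others. By (5.2), $H_i$ has two diagonal blocks. On the support of $w_i$ it is at most $9\lambda^2(1+\theta)I$, and off the support it equals $3\lambda^2I$. So (4.1) and the Cauchy–Schwarz inequality give

$$d^2L^*\ge\tfrac13|D_1|^2+\operatorname{tr}[(D_1U^T)^2]-2|D_1||D_0|+\theta|D_0|^2 .$$

We shall prove that

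$$\operatorname{tr}[(D_1U^T)^2]\ge-\tfrac{17}{64}|D_1|^2. \tag{6.1}$$

Since $\frac13-\frac{17}{64}=\frac{13}{192}$ and $\frac{13}{192}\theta>1$, this makes $d^2L^*$ positive definite.

Write $(D_1)_{ij}=z_{ij}\operatorname{sgn}u_{ij}$, with $z_{ij}=0$ off the support. Expand the trace as $\sum (D_1)_{ij}u_{kj}(D_1)_{kl}u_{il}$, and separate the terms with $k=i$ or $l=j$. In each remaining nonzero term, the four signs of $U$ have product $-1$. Therefore

$$q\operatorname{tr}[(D_1U^T)^2]=\sum_i\Big(\sum_jz_{ij}\Big)^2+\sum_j\Big(\sum_iz_{ij}\Big)^2-|z|^2-\langle z,Nz\rangle. \tag{6.2}$$

Here $N$ is the adjacency operator joining opposite corners of the rectangles in the support. Label a position of the support by $(\alpha,\beta,\gamma)$, with $\beta$ taken modulo $\{0,1\}$. Then

$$(Nz)(\alpha,\beta,\gamma)=\sum_{u\ne0}z(\alpha+u,\ \beta+\gamma u,\ \gamma+u^{-1}).$$

The constant vector is an eigenvector of each quadratic form on the right of (6.2), with total eigenvalue $q+q-1-(q-1)>0$. So (6.1) follows once we show that all other eigenvalues of $N$ are at most $2\sqrt q=16$.

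*Step 3: the spectrum of $N$.* Let $\chi(v)=(-1)^{\operatorname{Tr}v}$, where $\operatorname{Tr}$ is the trace from $\mathbb F$ to $\{0,1\}$. We use two standard character sum bounds (Weil, 1948; Carlitz and Uchiyama, 1957; Schmidt, 1976, Chapter II):

$$\Big|\sum_{u\ne0}\chi(ru+r'u^{-1})\Big|\le2\sqrt q,\qquad\Big|\sum_{v\ne0}\chi(tv)\,\pi(1+v^{-1})\Big|\le2\sqrt q. \tag{6.3}$$

They hold for $(r,r')\ne(0,0)$, for $t\ne0$, and for every nontrivial multiplicative character $\pi$, with $\pi(0)=0$.

Fourier expansion in $\alpha$ and $\beta$ splits the space into subspaces of functions $\chi(r\alpha+t\beta)\,g(\gamma)$, where $r,t\in\mathbb F$ and $\chi(t)=1$. On each of them $N$ acts by

$$g(\gamma)\mapsto\sum_{u\ne0}\chi\big((r+t\gamma)u\big)\,g(\gamma+u^{-1}).$$

If $t=0$, the functions $g(\gamma)=\chi(r'\gamma)$ form an eigenbasis. Their eigenvalues are the first sums in (6.3), except for $r=r'=0$, which gives the constant vector.

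If $t\ne0$, a translation of $\gamma$ reduces to $r=0$. The substitution $v=\gamma u$ shows that each of the $q-2$ nontrivial characters $\pi$ is an eigenfunction, with the second sum in (6.3) as its eigenvalue. The remaining subspace is spanned by the indicators $g_0$ of $\{0\}$ and $g_1$ of $\mathbb F\setminus\{0\}$. On it, $g_0\mapsto g_1$ and $g_1\mapsto(q-1)g_0-2g_1$, so the eigenvalues are $-1\pm\sqrt q$. This proves (6.1). ∎

By Theorem 3(a), this attractor is a local but not a global minimum of the dual loss.

# 7 Partially interchanged learning algorithms

When sub-Gaussian and super-Gaussian sources are both present, (2.4) may call for interchanging some pairs but not others. No analogue of Theorem 1 holds in that case.

**Theorem 5.** Let all $\varphi_i$ equal one odd $C^1$ function $\varphi$ which is not a polynomial, and whose derivative is polynomially bounded and positive away from zero. (An example is $\varphi=\tanh$.) Let $m\ge3$, and let $\mathcal I$ contain some but not all pairs.

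Then there are independent symmetric sources, with smooth positive densities and Gaussian tails, for which (2.1) has a nonconstant periodic orbit of non-separating matrices. For $m=3$, the sources can be chosen so that this orbit is attracting and (2.4) holds at a separating equilibrium.

**Proof.** First let $m=3$ and $A=I$. Let $\xi,\xi'$ be independent standard normal variables. Replacing $\varphi(y)$ by $\tau\varphi(\tau y)$ only rescales $W$, so we may assume $E[\xi\varphi(\xi)]=E[\varphi'(\xi)]=1$.

Give $s_j$ the density $1+\epsilon h_j$ with respect to the standard normal law. Here $h_j$ is even, smooth and compactly supported, $E[h_j(\xi)]=E[\xi^2h_j(\xi)]=0$, and $\epsilon>0$ is small. Changing the integration variable from $s$ to $y$ shows that (2.1) is smooth in $(W,\epsilon)$.

*Step 1: reduction to the orthogonal group.* At $\epsilon=0$, every orthogonal matrix $U$ is an equilibrium. By (4.2), $(\mathcal H+\mathcal T)X$ then has off-diagonal entries $X_{ik}+X_{ki}$ and diagonal entries $(1+E[\xi^2\varphi'(\xi)])X_{ii}$. This matrix is symmetric, so $\mathcal C_{\mathcal I}$ leaves it unchanged. The linearization thus vanishes on skew-symmetric $X$ and is negative definite on symmetric $X$.

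By Fenichel's theorem (1979), such a compact, normally attracting manifold of equilibria persists as an attracting invariant manifold. On it, the vector field divided by $\epsilon$ converges in $C^1$ to the projection of the first-order perturbation onto the tangent space, taken along the stable directions. Here that projection takes the skew-symmetric part.

Let $G(y)=\int_0^y\varphi$, and let hats denote orthonormal Hermite coefficients. Put

$$\psi_j(u)=E\big[h_j(\xi)\,G(u\xi+\sqrt{1-u^2}\,\xi')\big]=\sum_n\hat G_n\hat h_{jn}u^n,\qquad V(U)=\sum_{i,j}\psi_j(u_{ij}).$$

On the orthogonal group, $L=\mathrm{const}+\epsilon V+O(\epsilon^2)$.

Let $[\omega]$ be the matrix of $v\mapsto\omega\times v$, and let $\operatorname{grad}V(U)$ be the gradient of $V(e^{[\omega]}U)$ at $\omega=0$. The derivative of $L$ in the direction $[\omega]U$ is $\operatorname{tr}(R^T[\omega])$, and an interchange reverses the sign of one skew-symmetric component. After a positive rescaling of time, the limiting equation is therefore

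$$\dot U=-[\Sigma\operatorname{grad}V(U)]\,U,\qquad\Sigma=\operatorname{diag}(\sigma_1,\sigma_2,\sigma_3). \tag{7.1}$$

Here $\sigma_k=-1$ if the pair not containing $k$ belongs to $\mathcal I$, and $\sigma_k=1$ otherwise. After relabeling the outputs, $\sigma_1=1$ and $\sigma_2=-1$.

*Step 2: freedom in the sources.* Consider the orthogonal matrix

$$U^0=\frac17\begin{pmatrix}2&3&6\\3&-6&2\\6&2&-3\end{pmatrix}.$$

We claim that $\psi_j'(1)$ and the first four derivatives of $\psi_j$ at the three points $u^0_{ij}$, $i=1,2,3$, can be prescribed arbitrarily.

These quantities and the two moment constraints are continuous linear functionals of $h_j$ in the Gaussian $L^2$ space. For $\psi_j'(1)$ this follows from

$$\psi_j'(1)=E\big[h_j(\xi)\{\xi\varphi(\xi)-\varphi'(\xi)\}\big]. \tag{7.2}$$

By density, it suffices to show that these finitely many functionals take arbitrary values on even polynomials.

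The coefficients $\hat h_{j0}$ and $\hat h_{j2}$ set the two moments. Since $G$ is not a polynomial, we can choose 17 even exponents $n\ge4$ with $\hat G_n\ne0$. By Descartes' rule, a nonzero combination of these monomials has at most 16 positive zeros, counted with multiplicity. Their coefficients therefore set the derivatives of orders 0 to 4 at $2/7,3/7,6/7$ and of orders 0 and 1 at $1$. As $\psi_j$ is even, the claim follows. We let $h_j$ depend linearly on the prescribed values.

*Step 3: a Hopf bifurcation.* Use coordinates $U=e^{[\omega]}U^0$. The linear part of $u_{ij}-u^0_{ij}$ is $\ell_{ij}(\omega)=([\omega]U^0)_{ij}$. For fixed $i$, the three forms $\ell_{ij}$ involve only the two coordinates other than $\omega_i$. No two of them are proportional, because all $2\times2$ minors of $U^0$ are nonzero. Their squares thus span the quadratic forms in those two coordinates, and the nine squares $\ell_{ij}^2$ span all quadratic forms in $\omega$.

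Set $\psi_j'(u^0_{ij})=\psi_j'''(u^0_{ij})=0$. Choose the second derivatives, affinely in a parameter $\nu$, so that the quadratic part of $V$ is

$$\omega_1\omega_2+\tfrac12\sigma_3\omega_3^2-\tfrac12\nu\omega_1^2 .$$

The linear part of (7.1) is then

$$\dot\omega_1=\nu\omega_1-\omega_2,\qquad\dot\omega_2=\omega_1,\qquad\dot\omega_3=-\omega_3 .$$

At $\nu=0$, a pair of eigenvalues crosses the imaginary axis transversally, while the third equals $-1$.

Set $\psi_1^{(4)}(u^0_{21})=\rho$, and set the other eight fourth derivatives to zero. Through fourth order, $\rho$ enters $V$ only in the term $\rho\,\ell_{21}^4/24$, where $\ell_{21}=(2\omega_3-6\omega_1)/7$. It does not affect the linear or quadratic terms of the vector field. On the center manifold, its only cubic contribution is $-\frac{\rho}{6}(6/7)^4\omega_1^3$ in $\dot\omega_1$. The cubic coefficient of the radial normal form is therefore

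$$\mathrm{const}-\frac{\rho}{16}\Big(\frac67\Big)^4$$

(Guckenheimer and Holmes, 1983, Section 3.4). Choose $\rho$ so large that this is negative. By Hopf's theorem, (7.1) has a hyperbolic attracting periodic orbit near $U^0$ for small $\nu>0$. Fix such a $\nu$. By Step 1, the orbit persists as an attracting orbit of (2.1) for small $\epsilon>0$. It is non-separating because $U^0$ has no zero entry.

*Step 4: the stability condition.* Step 3 works for any fixed values of $z_j=-\psi_j'(1)$. Choose them beforehand so that $z_i+z_j=-1$ for $\{i,j\}\in\mathcal I$ and $z_i+z_j=1$ otherwise. These three equations have a solution.

At the positive diagonal equilibrium, $y_j=\lambda_js_j$ with $\lambda_j\to1$ as $\epsilon\to0$. Using $E[y_j\varphi(y_j)]=1$, Gaussian integration by parts and (7.2), we obtain

$$\zeta_j-1=\epsilon\,E\big[h_j(\xi)\{\lambda_j^2\varphi'(\lambda_j\xi)-\lambda_j\xi\,\varphi(\lambda_j\xi)\}\big]=\epsilon z_j+o(\epsilon).$$

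Hence (2.4) holds for small $\epsilon$.

*Step 5: more sources.* For $m>3$, there is a triple of outputs containing both an interchanged and a non-interchanged pair. Use the sources above for this triple, and any sources of the stated type for the other channels. Consider the matrices consisting of a $3\times3$ block on the triple and diagonal entries, at their equilibrium values, elsewhere. By independence and zero means, $R$ has the same block form, so this set is invariant. The block obeys the three-channel equation and therefore has a periodic orbit. ∎

# 8 Conclusions

For the averaged learning equation under (A), interchanging every pair turns the natural gradient rule into gradient descent on a Legendre dual loss. Its stable equilibria are exactly the saddles of the original loss that have maximal index. With the cubic function, this gives separation from almost every start, in every dimension, for kurtoses in $[3,14]$ of which at most one equals 3. With a common non-polynomial activation function, every partial interchange admits periodic orbits for suitable sources, so it cannot in general decrease any loss strictly.

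We have not determined the best dimension-free upper bound on the kurtosis; Theorems 3 and 4 place it between 14 and 2883. Theorem 5 also leaves open whether partial interchanges can oscillate with the cubic function.
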